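\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ind}[1]{\mathbb{I}\left(#1\right)}
\newcommand{\prob}[1]{\operatorname{Pr}\left(#1\right)}

\title{An Elementary Characterization of the Rawls Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rawlsian fairness in classification asks that the largest error rate over sensitive sub-populations be as small as possible. The main theorem of Shah, Gupta, Deshpande and Bhattacharyya (2021) says that the optimum, called the \emph{Rawls classifier}, predicts $1$ exactly where a certain \emph{score} is non-negative. As printed, this statement is false, because of the points where the score is zero. We give a short proof of the theorem for every data distribution, amended only on those points. The proof chooses the score of least $L^{1}$ norm and takes one derivative. This gives the printed statement whenever that score is almost surely non-zero. Otherwise, we perturb the threshold and take a pointwise limit. The limit is exactly optimal, and it can be taken deterministic whenever the features are atomless. We use no minimax theorem, separating hyperplane, weak compactness or Lyapunov convexity theorem. Our only analytic tools are the Bolzano--Weierstrass theorem and bounded convergence.
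\end{abstract}

\section{Introduction}
\label{sec:introduction}
A classifier with high overall accuracy can still be wrong on most members of a small sub-population, e.g., the qualified applicants from a minority group. One remedy is to judge a classifier by the sub-population that it serves worst. Shah, Gupta, Deshpande and Bhattacharyya \cite{Shah2021} take one sub-population for each class label $i \in \{0,1\}$ and protected attribute $j \in [p]$, and they minimize the largest of the error rates $r_{ij}(f)$ over all $f: \mathcal{X} \rightarrow \{0,1\}$. Their main theorem \cite[Theorem 6]{Shah2021} asserts that, for every data distribution, the optimal classifier and the optimal value are
\begin{equation} \label{eq:printed}
f^{*}(x) = \ind{\sum_{j \in [p]} c^{*}_{1j} u_{1j}(x) - \sum_{j \in [p]} c^{*}_{0j} u_{0j}(x) \geq 0}, \qquad r^{*} = \sum_{i,j} c^{*}_{ij} r_{ij}(f^{*}).
\end{equation}
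Here the coefficients $c^{*}_{ij}$ are non-negative and sum to $1$, and $u_{ij}$ is the density of the features in sub-population $(i,j)$ relative to the whole population.

For fixed coefficients, it is easy to see that the threshold rule in \eqref{eq:printed} minimizes the weighted error rate. The difficulty is to find one classifier that is good for all sub-populations at once. The usual argument relaxes to $[0,1]$-valued functions, applies a duality theorem in an infinite-dimensional space, and needs a further theorem to return to $\{0,1\}$-valued functions. Yet \eqref{eq:printed} has only $2p$ parameters. Can it be proved by calculus on those parameters? And what should the classifier do where the score is zero?

\subsection{Our results}
The second question cannot be avoided, because \eqref{eq:printed} does not hold for every distribution. Proposition \ref{prop:examples} gives two counterexamples. In the first, the \emph{ties}, i.e., the points of score zero, cannot all receive the label $1$. In the second, the features have atoms, and the best deterministic classifier is not a threshold rule under any treatment of ties. So a statement that covers all distributions must allow ties to be split, and must allow randomization in the presence of atoms.

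Theorem \ref{thm:rawls} shows that nothing else has to change. Let $c^{*}$ minimize the expected absolute value of the score.
\begin{enumerate}
\item[(a)] For every distribution, an optimal randomized classifier exists. It follows the rule in \eqref{eq:printed} outside the ties, and the formula for the optimal value holds.
\item[(b)] For atomless features, the same is true for deterministic classifiers, which is the setting of \cite{Shah2021}.
\item[(c)] When ties have probability zero, \eqref{eq:printed} holds exactly as printed.
\end{enumerate}
Our contribution is the proof, in which each general theorem of the usual argument is replaced by a few lines.
\begin{center}
\begin{tabular}{lll}
\toprule
Task & Usual tool & This paper \\
\midrule
Meet the lower bound & minimax or separation theorem & one derivative (Prop.~\ref{prop:nearest}) \\
Attain the optimum & weak$^{*}$ compactness in $L^{\infty}$ & Bolzano--Weierstrass (Prop.~\ref{prop:limit}) \\
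Remove randomization & Lyapunov's convexity theorem & linear dependence (Prop.~\ref{prop:breaker}) \\
\bottomrule
\end{tabular}
\end{center}
Part (c) uses only the first row, part (a) the first two, and part (b) all three. We use no result of \cite{Shah2021}. The complete proofs are in Appendix \ref{sec:proofs}.

\subsection{Related work}
The argument in \cite{Shah2021}, which builds on Menon and Williamson \cite{Menon2018}, exchanges minimum and maximum by the minimax theorem and computes a binary best response $h_{c}$ to each coefficient vector $c$. It then bounds the max-min value from below by the min-max value over binary classifiers. This step fails because $h_{c}$ depends on $c$: a best response to the optimal coefficients need not be a minimax classifier.

In statistical terms, a Rawls classifier is a minimax test between two finite families of distributions. The corrected statement can be derived from the classical theory of such tests \cite{Wald1950,DantzigWald1951,Rudloff2010}, and we do not claim it as new. Our formula for the optimal value is a variant of the $L^{1}$ formula of Le Cam and Kraft \cite{Kraft1955}. The shortest earlier routes to part (a) that we know use either weak$^{*}$ compactness with a minimax or separation theorem, or the Hahn--Banach theorem with the duality $(L^{1})^{*} = L^{\infty}$. Part (b) then requires Lyapunov's theorem, in the form due to Dvoretzky, Wald and Wolfowitz \cite{DWW1951}. Its well-known short proof \cite{Lindenstrauss1966} rests on the Banach--Alaoglu and Krein--Milman theorems. These routes are brief only because the quoted theorems supply the classifier. In the fairness literature, Martinez et al.\ \cite{Martinez2020} study minimax fairness for convex hypothesis classes, and Zeng et al.\ \cite{Zeng2024} treat randomization on the decision boundary under parity constraints.

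Each of our steps has a precedent. Denis et al.\ \cite{Denis2021} derive optimal fair classifiers from first-order conditions under a continuity assumption. They, and Xian and Zhao \cite{Xian2024}, remove ties by adding noise to the scores, at a small cost in error. We remove this cost by taking a limit. Proposition \ref{prop:limit}, which permits the limit, is a version for signs of the sequential compactness of astral space \cite{Dudik2022}, and similar lexicographic arguments are classical for vector measures \cite{Olech1990}. Functions like the one in Proposition \ref{prop:breaker} were obtained for Lebesgue measure by Mazzola and Nguyen \cite[Lemma 1]{Mazzola2018}, who used them to prove Lyapunov's theorem. Their construction uses Baire category and Lusin's theorem, and we replace it by a counting argument.

\section{Notation}
We keep the notation of \cite{Shah2021}. The triple $(X,Y,Z)$ of features, class label and protected attribute has distribution $\mathcal{D}$ on $\mathcal{X} \times \{0,1\} \times [p]$, where $\mathcal{X}$ is any measurable space. All functions are measurable. Each $p_{ij} = \prob{Y=i, Z=j}$ is positive, as it must be for the error rates to be defined. Let $\Delta \subseteq \R^{2p}$ be the simplex of non-negative vectors $(c_{ij})$ that sum to $1$.

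\begin{definition} \label{def:score}
The normalized unveil functions are $u_{ij}(x) = \prob{Y=i, Z=j \mid X=x}/p_{ij}$. The score with coefficients $c \in \R^{2p}$ is
\[
s_{c}(x) = \sum_{j \in [p]} c_{1j} u_{1j}(x) - \sum_{j \in [p]} c_{0j} u_{0j}(x).
\]
\end{definition}

Let $U$ be uniform on $[0,1]$ and independent of $(X,Y,Z)$. A \emph{classifier} is a $\{0,1\}$-valued function $f$ of $(X,U)$. A function of $(X,U)$ is \emph{deterministic} if it depends only on $X$. We abbreviate $f(X,U)$ to $f$ and $s_{c}(X)$ to $s_{c}$.

We call $X$ \emph{atomless} if there is a function $T: \mathcal{X} \rightarrow [0,1]$ such that $T(X)$ takes each value with probability zero. For example, one continuously distributed feature suffices. This agrees with the usual notion, since repeatedly halving an atomless probability space produces the binary digits of a uniform variable.

\section{The Rawls classifier}
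\label{sec:rawls}
\begin{definition} \label{def:rawls}
For a classifier $f$, let $r_{ij}(f) = \prob{f \neq Y \mid Y=i, Z=j}$ and $R(f) = \max_{i,j} r_{ij}(f)$. A Rawls classifier minimizes $R$ among deterministic classifiers, and the minimum is the Rawls error rate $r^{*}$. A randomized Rawls classifier minimizes $R$ among all classifiers.
\end{definition}

Each $u_{ij}$ is bounded, so $\E\abs{s_{c}}$ is continuous in $c$ and attains its minimum on $\Delta$. Throughout, we fix any minimizer $c^{*}$ and write
\[
s^{*} = s_{c^{*}}, \qquad \rho = \frac{1 - \E\abs{s^{*}}}{2}.
\]
The familiar linearity of error rates \cite{Menon2018,Shah2021} shows that no classifier does better than $\rho$, and that a classifier achieving $\rho$ has the desired form.

\begin{prop} \label{prop:lower}
Every classifier $f$ has $R(f) \geq \rho$. If $R(f) = \rho$, then
\begin{equation} \label{eq:form}
f = \ind{s^{*} \geq 0} \text{ almost surely on } \{s^{*} \neq 0\}, \qquad R(f) = \sum_{i,j} c^{*}_{ij} r_{ij}(f) = \rho.
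\end{equation}
\end{prop}

It remains to achieve $\rho$. The key step is to fix the threshold first and then choose the score \emph{nearest} to it.

\begin{prop} \label{prop:nearest}
Let $\epsilon \geq 0$, let $t$ be a function of $(X,U)$ with values in $[0,\epsilon]$, and let $c$ minimize $\E\abs{s_{c} - t}$ over $\Delta$. If $\prob{s_{c} = t} = 0$, then $f = \ind{s_{c} \geq t}$ has $R(f) \leq \rho + \epsilon$.
\end{prop}

If $s^{*}$ has no ties, we take $t = 0$ and are done. Otherwise we let $t$ tend to zero, and the next fact makes the resulting classifiers converge at every point.

\begin{prop} \label{prop:limit}
Every sequence of linear functions $\ell_{n}$ on a finite-dimensional real vector space $V$ has a subsequence along which $\ind{\ell_{n}(v) \geq 0}$ converges for every $v \in V$.
\end{prop}

Our thresholds will be small multiples of a \emph{tie-breaker}, by which we mean a $[0,1]$-valued function $\xi$ of $(X,U)$ such that
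\[
\prob{s_{w} = \xi} = 0 \qquad \text{for every } w \in \R^{2p}.
\]
By independence, $U$ is always a tie-breaker. Atomless features provide one of their own.

\begin{prop} \label{prop:breaker}
If $X$ is atomless, then there is a deterministic tie-breaker.
\end{prop}

\subsection{Characterization of the Rawls classifier}
Together, these propositions give the main theorem.

\begin{theorem} \label{thm:rawls}
Let $\mathcal{D}$ be any data distribution on $\mathcal{X} \times \{0,1\} \times [p]$, and let $c^{*}$ minimize $\E\abs{s_{c}}$ over $\Delta$.
\begin{enumerate}
\item[(a)] A randomized Rawls classifier exists, and every one satisfies \eqref{eq:form}.
\item[(b)] If $X$ is atomless, then a Rawls classifier exists, and every one satisfies \eqref{eq:form}. In particular, $r^{*} = \rho$.
\item[(c)] If $\prob{s^{*} = 0} = 0$, then $f^{*} = \ind{s^{*} \geq 0}$ is the Rawls classifier, unique up to null sets, and $r^{*} = \sum_{i,j} c^{*}_{ij} r_{ij}(f^{*}) = \rho$.
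\end{enumerate}
\end{theorem}

The exception for ties cannot be dropped from (a) or (b), and randomization cannot be dropped from (a).

\begin{prop} \label{prop:examples}
Already for $p=1$, there are distributions of the following two kinds.
\begin{enumerate}
\item[(i)] $X$ is atomless, but $\ind{s_{c} \geq 0}$ is not a Rawls classifier for any $c \in \Delta$.
\item[(ii)] $X$ takes three values and the Rawls classifier is unique, but there is no $c \in \Delta$ for which it agrees with $\ind{s_{c} \geq 0}$ on $\{s_{c} \neq 0\}$.
\end{enumerate}
\end{prop}

\subsection{Properties of the Rawls classifier}
The consequences drawn in \cite[Corollaries 7--9]{Shah2021} carry over to the setting of Theorem \ref{thm:rawls}. The first two combine into one statement, with no exception for constant classifiers.

\begin{coro} \label{coro:worst}
Let $f^{*}$ be an optimal classifier from any part of Theorem \ref{thm:rawls}. Then $r_{ij}(f^{*}) = R(f^{*})$ whenever $c^{*}_{ij} > 0$. Moreover, $r_{0j}(f^{*}) = r_{1k}(f^{*}) = R(f^{*})$ for some $j, k \in [p]$.
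\end{coro}

For the third, let $p=1$, $\eta(x) = \prob{Y=1 \mid X=x}$ and $b_{i} = c^{*}_{i1}/p_{i1}$. Then $s^{*} = (b_{0} + b_{1})\eta - b_{0}$. So, outside the ties, $f^{*}$ compares $\eta$ with the threshold $b_{0}/(b_{0}+b_{1})$.

\section{Conclusion}
The ideal score for Rawlsian classification is the score of least $L^{1}$ norm. When there are no ties, the first-order conditions for this minimum say that no sub-population has error rate above $\rho$. When there are ties, the same conditions for a perturbed threshold give an optimal classifier in the limit. Thus the characterization requires only optimization over a finite-dimensional simplex.

\begin{thebibliography}{99}

\bibitem{DantzigWald1951}
G.~B. Dantzig and A.~Wald. On the fundamental lemma of Neyman and Pearson. \emph{Ann. Math. Statist.}, 22(1):87--93, 1951.

\bibitem{Denis2021}
C.~Denis, R.~Elie, M.~Hebiri, and F.~Hu. Fairness guarantee in multi-class classification. arXiv:2109.13642, 2021.

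\bibitem{Dudik2022}
M.~Dud\'{\i}k, R.~E. Schapire, and M.~Telgarsky. Convex analysis at infinity: An introduction to astral space. arXiv:2205.03260, 2022.

\bibitem{DWW1951}
A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1(1):59--74, 1951.

\bibitem{Kraft1955}
C.~Kraft. Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.}, 2:125--141, 1955.

\bibitem{Lindenstrauss1966}
J.~Lindenstrauss. A short proof of Liapounoff's convexity theorem. \emph{J. Math. Mech.}, 15:971--972, 1966.

\bibitem{Martinez2020}
N.~Martinez, M.~Bertran, and G.~Sapiro. Minimax Pareto fairness: A multi objective perspective. In \emph{ICML}, 2020.

\bibitem{Mazzola2018}
M.~Mazzola and K.~T. Nguyen. Lyapunov's theorem via Baire category. arXiv:1805.05035, 2018.

\bibitem{Menon2018}
A.~K. Menon and R.~C. Williamson. The cost of fairness in binary classification. In \emph{Conference on Fairness, Accountability and Transparency}, 2018.

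\bibitem{Olech1990}
C.~Olech. The Lyapunov theorem: its extensions and applications. \emph{Lecture Notes in Math.}, 1446:84--103, 1990.

\bibitem{Rudloff2010}
B.~Rudloff and I.~Karatzas. Testing composite hypotheses via convex duality. \emph{Bernoulli}, 16(4):1224--1239, 2010.

\bibitem{Shah2021}
K.~Shah, P.~Gupta, A.~Deshpande, and C.~Bhattacharyya. Rawlsian fair adaptation of deep learning classifiers. arXiv:2105.14890, 2021.

\bibitem{Wald1950}
A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.

\bibitem{Xian2024}
R.~Xian and H.~Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.

\bibitem{Zeng2024}
X.~Zeng, K.~Jiang, G.~Cheng, and E.~Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.

\end{thebibliography}

\appendix

\section{Proof details for Section \ref{sec:rawls}}
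\label{sec:proofs}

\subsection{Proof for Proposition \ref{prop:lower}}
\begin{proof}
Conditioning on $(X,U)$ gives $\E[2f-1 \mid Y=i, Z=j] = \E[(2f-1)\,u_{ij}(X)]$. The left side is $1 - 2r_{1j}(f)$ for $i=1$ and $2r_{0j}(f) - 1$ for $i=0$. Hence
\begin{equation} \label{eq:identity}
\E[(2f-1)\,s_{c}] = 1 - 2\sum_{i,j} c_{ij} r_{ij}(f) \qquad \text{for all } c \in \Delta,
\end{equation}
and so
\[
R(f) \;\geq\; \sum_{i,j} c^{*}_{ij} r_{ij}(f) \;=\; \frac{1 - \E[(2f-1)\,s^{*}]}{2} \;\geq\; \frac{1 - \E\abs{s^{*}}}{2} \;=\; \rho.
\]
If $R(f) = \rho$, both inequalities are equalities. The second then forces $(2f-1)\,s^{*} = \abs{s^{*}}$ almost surely, and \eqref{eq:form} follows.
\end{proof}

\subsection{Proof for Proposition \ref{prop:nearest}}
\begin{proof}
Fix $(i,j)$, and let $e$ be the corresponding vertex of $\Delta$. The segment from $c$ to $e$ lies in $\Delta$, so the function
\[
\lambda \mapsto \E\abs{s_{c} - t + \lambda(s_{e} - s_{c})}, \qquad \lambda \in [0,1],
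\]
is smallest at $\lambda = 0$. The difference quotients of the integrand at $0$ are bounded by $\abs{s_{e} - s_{c}}$. Since $s_{c} \neq t$ almost surely, they converge almost surely to $(2f-1)(s_{e} - s_{c})$. By bounded convergence, $\E[(2f-1)(s_{e} - s_{c})] \geq 0$. Now use \eqref{eq:identity}, the identity $(2f-1)(s_{c} - t) = \abs{s_{c} - t}$, and $\abs{t} \leq \epsilon$:
\[
1 - 2r_{ij}(f) = \E[(2f-1)\,s_{e}] \geq \E[(2f-1)\,s_{c}] \geq \E\abs{s_{c} - t} - \epsilon \geq \E\abs{s_{c}} - 2\epsilon \geq 1 - 2\rho - 2\epsilon. \qedhere
\]
\end{proof}

\subsection{Proof for Proposition \ref{prop:limit}}
\begin{proof}
We use induction on $\dim V$. If infinitely many $\ell_{n}$ are zero, as happens when $\dim V = 0$, take those. Otherwise, scale the non-zero $\ell_{n}$ to unit norm, which changes no signs, and pass to a subsequence converging to some $\ell \neq 0$. For $v \notin \ker \ell$, the sign of $\ell_{n}(v)$ is eventually that of $\ell(v)$. The induction hypothesis, applied to the restrictions to $\ker \ell$, gives a further subsequence that also works for all $v \in \ker \ell$.
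\end{proof}

\subsection{Proof for Proposition \ref{prop:breaker}}
\begin{proof}
Let $T = T(X) \in [0,1]$ take each value with probability zero. We show that $1/(a+T)$ is a tie-breaker for some real $a \geq 1$. If not, then for each $a \geq 1$ there is a $w_{a} \in \R^{2p}$ such that the event $A_{a} = \{s_{w_{a}} = 1/(a+T)\}$ has positive probability.

For any $2p+1$ distinct values of $a$, there is a non-trivial linear relation $\sum_{a} \lambda_{a} w_{a} = 0$. On the intersection of the corresponding events, we get $\sum_{a} \lambda_{a}/(a+T) = 0$. This rational function of $T$ has a pole, so it has finitely many zeros, and the intersection has probability zero. Thus, in any finite family of the events $A_{a}$, almost surely at most $2p$ occur, and their probabilities sum to at most $2p$. But uncountably many positive numbers have unbounded finite sums, a contradiction.
\end{proof}

\subsection{Proof for Theorem \ref{thm:rawls}}
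\begin{proof}
By Proposition \ref{prop:lower}, it suffices to find one classifier $f^{*}$ with $R(f^{*}) \leq \rho$, which must be deterministic in parts (b) and (c). The minimum of $R$ is then attained and equals $\rho$, so every minimizer satisfies \eqref{eq:form}.

For (c), apply Proposition \ref{prop:nearest} with $t = \epsilon = 0$ and $c = c^{*}$.

For (a), let $\xi = U$. For (b), let $\xi$ be the deterministic tie-breaker from Proposition \ref{prop:breaker}. For each $n \geq 1$, let $c^{n}$ minimize the continuous function $c \mapsto \E\abs{s_{c} - \xi/n}$ over $\Delta$. We have $\prob{s_{c^{n}} = \xi/n} = \prob{s_{nc^{n}} = \xi} = 0$, so Proposition \ref{prop:nearest} shows that
\[
f_{n} = \ind{s_{c^{n}} - \xi/n \geq 0} \quad \text{satisfies} \quad R(f_{n}) \leq \rho + 1/n.
\]
Each $s_{c^{n}} - \xi/n$ is a linear function of the same vector $\big((u_{ij}(X))_{i,j},\, \xi\big) \in \R^{2p+1}$. By Proposition \ref{prop:limit}, a subsequence of $f_{n}$ converges pointwise to a classifier $f^{*}$, which is deterministic if $\xi$ is. By bounded convergence, $r_{ij}(f^{*}) \leq \rho$ for all $i,j$.
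\end{proof}

\subsection{Proof for Proposition \ref{prop:examples}}
\begin{proof}
In both examples, $p=1$ and $\prob{Y=1} = 1/2$.

(i) Let $X$ be uniform on $[0,1]$ and independent of $Y$. Then $u_{01} = u_{11} = 1$ almost surely. So every $\ind{s_{c} \geq 0}$ is almost surely constant and has $R = 1$, whereas $\ind{x \leq 1/2}$ has $R = 1/2$.

(ii) Let $\mathcal{X} = \{1,2,3\}$. Let $X$ have probabilities $(0.2, 0.7, 0.1)$ given $Y=1$, and $(0.1, 0.4, 0.5)$ given $Y=0$. The eight deterministic classifiers perform as follows.
\[
\begin{array}{c|cccccccc}
\{f=1\} & \emptyset & \{1\} & \{2\} & \{3\} & \{1,2\} & \{1,3\} & \{2,3\} & \{1,2,3\} \\
\hline
R(f) & 1 & 0.8 & 0.4 & 0.9 & 0.5 & 0.7 & 0.9 & 1
\end{array}
\]
The unique Rawls classifier is therefore $\ind{x=2}$. Agreement with $\ind{s_{c} \geq 0}$ outside the ties would require $s_{c}(1) \leq 0 \leq s_{c}(2)$. Since $u_{i1}(x) = \prob{X=x \mid Y=i}/\prob{X=x}$, this means $2c_{11} \leq c_{01}$ and $4c_{01} \leq 7c_{11}$. Then $8c_{11} \leq 7c_{11}$, so $c_{11} = c_{01} = 0$, which is impossible for $c \in \Delta$.
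\end{proof}

\subsection{Proof for Corollary \ref{coro:worst}}
\begin{proof}
By \eqref{eq:form}, the $c^{*}$-weighted average of the error rates equals their maximum. So every error rate of positive weight equals the maximum. This also proves the second claim if $c^{*}$ gives positive weight to both classes. If all the weight lies in one class, then $\abs{s^{*}} = \sum_{i,j} c^{*}_{ij} u_{ij}$ has expectation $1$. Then $R(f^{*}) = \rho = 0$, and all the error rates equal $R(f^{*})$.
\end{proof}

\end{document}
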